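# Minimal penalties for the BIC of varying coefficient quantile regression over all quantile levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BIC of Zheng and Peng (2017) selects covariates by integrating the logarithm of the minimized check loss over quantile levels bounded away from 0 and 1. We determine which penalties are consistent when the integral covers the whole unit interval. We first show that, for any fixed response and design, $q$ independent noise covariates lower $n$ times the integral by at most $\frac q4\log n+O_p(\sqrt{\log n})$. The constant is that of Hardy's inequality, and Student's $t_2$ distribution attains it. Consequently, a penalty $\phi_n=o(n)$ is consistent for all models with independent irrelevant covariates if and only if $(\phi_n-\frac14\log n)/\sqrt{\log n}\to\infty$. For general bounded designs, the necessary and sufficient condition is $\phi_n/\log n\to\infty$. The usual penalty $\log n$ is therefore always sufficient in the first setting and can fail in the second. The consistency results require no conditional density.

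**Keywords:** Bayesian information criterion; Hardy's inequality; Heavy tails; Quantile regression; Regression rank scores

## 1 Introduction

In quantile regression (Koenker and Bassett, 1978), a covariate may affect some parts of the response distribution and leave others unchanged. Information criteria computed at one quantile level (Machado, 1993; Lee et al., 2014) can overlook such a covariate. Peng et al. (2014) therefore proposed integrating the log check loss over a set $\Delta$ of levels, and Zheng and Peng (2017) proved that the resulting BIC is consistent. Zheng et al. (2015) and Jacobson et al. (2026) obtained high dimensional versions.

These results concern a fixed $\Delta$ on which the conditional density is bounded away from zero. To study the whole response distribution, Zheng and Peng suggest $\Delta=(0.1,0.9)$. This choice is arbitrary, and it ignores covariates that act only in the tails. Two questions arise: (1) Is the criterion still consistent when $\Delta=(0,1)$? (2) What is the smallest penalty that makes it so?

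We answer both questions. Under the usual conditions, an irrelevant covariate improves the trimmed criterion by $O_p(1/n)$, so the rate $\log n$ has no special role. Without trimming, the improvement can be of exact order $(\log n)/n$, and its constant decides consistency. For a covariate independent of the rest of the data, we show that this constant is at most $1/4$, whatever those data are. Under heteroscedasticity and dependence it can be arbitrarily large.

A universal constant is perhaps unexpected. At one level, the log ratio of minimized losses has a chi-squared limit whose scale depends on the error distribution (Koenker and Machado, 1999). Yang et al. (2026) note that this dependence distinguishes penalty calibration for the check loss from that for least squares. Existing tail theory covers slowly expanding ranges (Gutenbrunner et al., 1993), extreme and intermediate levels under tail regularity (Chernozhukov, 2005), and the one-sample integrated quantile process (Beare and Kaji, 2026). To our knowledge, it does not give the behavior of the untrimmed criterion.

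Our main tool is an inequality stating that noise covariates reduce the loss no more than a small random perturbation of the quantile level does. It is proved with the regression rank scores of Gutenbrunner and Jurečková (1992). The viewpoint of fixed data and random added covariates is that of Davies and Dümbgen (2022) for least squares.

Section 2 studies the gain from irrelevant covariates. Section 3 characterizes the consistent penalties and treats tuning parameter selection. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 The untrimmed criterion and the gain from irrelevant covariates

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X\in\mathbb R^p$ has first component 1 and $p$ is fixed. We assume that, almost surely,

$$Q_Y(\tau\mid X)=X'\beta_0(\tau)\quad\text{for all }\tau\in(0,1).\tag{1}$$

The full model is $F=\{2,\dots,p\}$, and the true model is $S_T=\{j\in F:\beta_0^{(j)}\not\equiv0\}$. Let $\rho_\tau(r)=r(\tau-1\{r<0\})$. For $S\subseteq F$, let $\hat\sigma(S,\tau)$ be the minimum of $n^{-1}\sum_i\rho_\tau(Y_i-X_i'\beta)$ over vectors $\beta$ supported on $S\cup\{1\}$. Define

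$$BIC_S=\int_0^1\log\hat\sigma(S,\tau)\,d\tau+\phi_n|S|/n.\tag{2}$$

The choice of Zheng and Peng is $\phi_n=\log n$. A model $S\supset S_T$ with $q$ extra covariates is preferred to $S_T$ exactly when

$$G_S:=n\int_0^1\log\frac{\hat\sigma(S_T,\tau)}{\hat\sigma(S,\tau)}\,d\tau>q\phi_n .$$

### 2.1 Technical conditions

Condition C1 is assumed whenever we use model (1). The other three are alternatives.

**C1.** $E(XX')$ is nonsingular, $Ee^{c\|X\|}<\infty$ for some $c>0$, $E|Y|<\infty$, and $Y$ is not almost surely a linear function of $X$.

**C2.** The vector of irrelevant covariates is an affine function of the relevant covariates plus a random vector independent of them.

**C3.** $X$ is bounded.

**C4.** $Y=X'\beta+\epsilon$ with $\epsilon$ independent of $X$. The quantile function $Q$ of $\epsilon$ is twice continuously differentiable, $Q'>0$, and $u(1-u)|Q''(u)|/Q'(u)$ is bounded. For some $\gamma_\pm\in(0,1)$ and $c_\pm,c>0$, as $u\downarrow0$,

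$$Q'(u)=c_-u^{-1-\gamma_-}\{1+O(u^c)\},\qquad Q'(1-u)=c_+u^{-1-\gamma_+}\{1+O(u^c)\}.$$

C1 ensures that (2) is finite with probability tending to one. C2 covers Gaussian designs with arbitrary correlations, as well as independent noise covariates. Conditions C1–C3 allow discrete responses and discontinuous coefficient functions. C4 is used only for exact limits and lower bounds.

### 2.2 Asymptotic properties

Our first result involves no model. For $y\in\mathbb R^n$ and a subspace $V\subseteq\mathbb R^n$, put

$$L_V(\tau)=\min_{v\in V}\sum_{i=1}^n\rho_\tau(y_i-v_i).$$

For an $n\times q$ matrix $Z$, let $V+Z$ be the span of $V$ and the columns of $Z$.

**Theorem 1.** *Let the rows $Z_i$ of $Z$ be i.i.d., with nonsingular covariance matrix and $Ee^{c\|Z_i\|}<\infty$ for some $c>0$. There is a constant $C$, depending only on $p$ and the law of $Z_i$, with the following property. For every $n$, every subspace $V$ of dimension at most $p$ containing the vector $\mathbf 1$ of ones, every $y\notin V$, and $1\le x\le n$,*

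$$\Pr\left\{n\int_0^1\log\frac{L_V(\tau)}{L_{V+Z}(\tau)}\,d\tau>\frac q4\log n+x\right\}\le C\left(\frac1x+\frac{\log n}{x^2}\right).$$

The data may contain ties, outliers and leverage points of any size. The constant $1/4$ comes from the concavity of $L=L_V$. The proof bounds the gain by a statistic whose mean is at most $\frac q2\int\tau(1-\tau)(-L'')/L$. With $\theta=\tau L'/L$, we have

$$\tau\,\frac{-L''}{L}=\frac{\theta(1-\theta)}{\tau}-\theta',\qquad\theta(1-\theta)\le\frac14 .\tag{3}$$

This is the classical Riccati substitution behind Hardy's inequality and Kneser's oscillation criterion (see Hartman, 1964, Chapter XI).

**Theorem 2.** *Assume (1) and C1. Let $S\supset S_T$ and $q=|S\setminus S_T|\ge1$.*

*(i) Under C2, $G_S\le\frac q4\log n+O_p(\sqrt{\log n})$.*

*(ii) Under C3, $G_S=O_p(\log n)$.*

*(iii) Under C4, with $\chi_\pm=\gamma_\pm(1-\gamma_\pm)$,*

$$\frac{G_S-\frac q2(\chi_-+\chi_+)\log n}{\sqrt{\log n}}\ \xrightarrow{d}\ N\big(0,\ q(\chi_-^2+\chi_+^2)\big).$$

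*(iv) Fix $0<\pi<1/2$. Let $B\sim\mathrm{Bernoulli}(\pi)$, a uniform random sign $\xi$, and $\epsilon\sim t_2$ be independent, and set*

$$X=(1,B,B\xi)',\qquad Y=\{\pi+(1-\pi)B\}\epsilon.\tag{4}$$

*Then (1), C1 and C3 hold, $S_T=\{2\}$, and $\Pr\{G_{\{2,3\}}>(8\pi)^{-1}\log n\}\to1$.*

For $t_2$ errors, $\gamma_\pm=1/2$, so part (iii) shows that both terms in part (i) are sharp. Part (iv) shows that part (ii) admits no universal constant.

## 3 Consistent penalties and the tuning parameter selector

Call $\phi_n$ *consistent* for a distribution of $(Y,X)$ if $\Pr\{\min_{S\ne S_T}BIC_S>BIC_{S_T}\}\to1$.

**Theorem 3.** *Let $0\le\phi_n=o(n)$.*

*(a) The penalty is consistent for every $p$ and every distribution satisfying (1), C1 and C2 if and only if*

$$\frac{\phi_n-\frac14\log n}{\sqrt{\log n}}\to\infty.$$

*(b) It is consistent for every $p$ and every distribution satisfying (1), C1 and C3 if and only if $\phi_n/\log n\to\infty$.*

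The sufficiency statements extend to adaptive LASSO tuning. Let $\hat\beta_\lambda(\tau)$ be a measurable minimizer of

$$\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta)+\lambda\tau(1-\tau)\sum_{j\in F}\omega_j|\beta^{(j)}|.$$

Let $\hat\sigma_\lambda(\tau)$ be its average check loss, and let $S_\lambda=\{j\in F:\hat\beta^{(j)}_\lambda\not\equiv0\}$. Define

$$BIC(\lambda)=\int_0^1\log\hat\sigma_\lambda(\tau)\,d\tau+\phi_n|S_\lambda|/n .$$

**Corollary 1.** *Suppose the distribution and the penalty satisfy the conditions in either part of Theorem 3. Suppose $\omega_j=O_p(1)$ for $j\in S_T$ and $1/\omega_j=O_p(n^{-3/2})$ for $j\notin S_T$. If $\hat\lambda$ minimizes $BIC(\lambda)$ to within $1/n$, then $\Pr(S_{\hat\lambda}=S_T)\to1$. One admissible choice of weights is*

$$\omega_j=\left[\int_0^1\log\frac{\hat\sigma(F\setminus\{j\},\tau)}{\hat\sigma(F,\tau)}\,d\tau\right]^{-2}.$$

## 4 Examples

### 4.1 Student errors

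Student's distribution with $r>1$ degrees of freedom satisfies C4 with $\gamma_\pm=1/r$. Hence

$$\frac{G_S}{q\log n}\ \xrightarrow{p}\ \frac{r-1}{r^2}.$$

The limit is $0.09$ at $r=10$, $1/4$ at $r=2$, and $2/9$ at both $r=3$ and $r=3/2$. Thus the gain is not monotone in the weight of the tails. For every $r>1$, a penalty of order $\log\log n$ overfits with probability tending to one whenever an irrelevant covariate is available.

At $r=2$, the minimal expected check loss is $\sigma(\tau)=\sqrt{2\tau(1-\tau)}$. Its square-root behavior is exactly the equality case $\theta=1/2$ of (3).

### 4.2 A heteroscedastic model

Take $\pi=0.1$ in (4). One tenth of the population has ten times the error scale of the rest, and the irrelevant covariate is an interaction with membership in that group. The regularity conditions of Zheng and Peng hold on every compact interval $\Delta\subset(0,1)$, so their BIC is consistent on every such interval. On $(0,1)$, the gain exceeds $1.25\log n$ with probability tending to one, and the same BIC selects the irrelevant interaction.

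## 5 Concluding remarks

The integrated BIC can be used without trimming. Any penalty $c\log n$ with $c>1/4$ suffices under C2, and $\log n\,\log\log n$ suffices for all bounded designs. Since the integrand in Theorem 1 is nonnegative, its bound also holds simultaneously for all sets $\Delta$, including sets chosen after seeing the data.

Our results are for fixed $p$. The limits are approached on a logarithmic scale, and we have not studied their finite sample accuracy.

## Appendix

### Notation and preliminary lemmas

We first work in the setting of Theorem 1. Since $\mathbf 1\in V$, we may assume $EZ_i=0$ and $\mathrm{Cov}(Z_i)=I_q$. Write $L=L_V$ and $L_*=L_{V+Z}$. For a level $\tau$, put

$$t=\min(\tau,1-\tau),\quad k=nt,\quad\delta=\tfrac1{200},\quad\ell=k^{1/2+3\delta}/n,\quad\eta=k^{-1/20}.$$

We write $t(u)$ and $k(u)$ for the values at another level $u$. The constants $c,C,k_0$ do not depend on $n,y,V$ or $\tau$, and $k_0$ is sufficiently large. An event holds *with overwhelming probability (w.o.p.) in $m$* if its complement has probability at most $C_Am^{-A}$ for every $A$. The default is $m=k$.

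Linear programming duality gives

$$L(\tau)=\max\{y'd:\ d\perp V,\ d\in[\tau-1,\tau]^n\}.\tag{5}$$

The function $L$ is concave, piecewise linear, and positive on $(0,1)$. Choosing maximizers at its knots and at $0,1$, and interpolating, gives a continuous path of maximizers $d(\tau)$. Put

$$a(\tau)=\tau\mathbf 1-d(\tau)\in[0,1]^n,\qquad W(\tau)=Z'd(\tau).$$

The box constraints and $\mathbf 1'd=0$ imply

$$\sum_ia_i(\tau)=n\tau,\qquad\|d(\tau)\|^2\le k,\qquad\|d(\tau)\|_1\le2n\tau(1-\tau).\tag{6}$$

Every positive concave function $f$ on $(0,1)$ satisfies

$$|f'(\tau\pm)|\le f(\tau)/t.\tag{7}$$

By Bernstein's inequality, for deterministic $v$ with $\|v\|_\infty\le1$ and $\|v\|^2\le m$,

$$\|Z'v\|\le m^{1/2+\delta}\quad\text{w.o.p. in }m.\tag{8}$$

Define the measures $\nu=-L''$ and $\mu=\nu/L$, and let

$$R=\frac1{2n}\int\|W(u)\|^2\mu(du).$$

**Lemma 1.** *The measure $\mu$ is supported on $[1/n,1-1/n]$. For $0<u_1\le u_2\le1/2$,*

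$$\int_{[u_1,u_2]}t(u)\,\mu(du)\le\tfrac14\log(u_2/u_1)+2,\tag{9}$$

*and the same bound holds on $[1-u_2,1-u_1]$. Moreover, $ER\le\frac q4\log n+2q$ and $\mathrm{Var}(R)\le C\log n$.*

*Proof.* For $\tau\le1/n$, the constraints $d_i\ge\tau-1$ follow from $d_i\le\tau$ and $\mathbf 1'd=0$. Hence $L$ is linear on $[0,1/n]$, and similarly on $[1-1/n,1]$. Identity (3) holds between measures, and $|\theta|\le1$ on $(0,1/2]$ by (7). Integration gives (9), and reflection gives the other bound. The bound on $ER$ then follows from (6).

Write $R=\frac12\sum_{i,j}A_{ij}Z_i'Z_j$, where $A=n^{-1}\int d(u)d(u)'\mu(du)$. By (6), $|d(u)'d(v)|\le2n\min\{t(u),t(v)\}$. By (9), the set where $t(u)\in(2^{-j-1},2^{-j}]$ has $\mu$-measure at most $C2^j$. Therefore

$$\mathrm{Var}(R)\le C\,\mathrm{tr}(A^2)\le C\sum_{1\le i,j\le\log_2n}2^{-|i-j|}\le C\log n.\qquad\square$$

The next lemma turns a random vector that nearly satisfies the dual constraints into one that satisfies them exactly. It controls leverage with an Auerbach basis, in the spirit of the well-conditioned bases of Dasgupta et al. (2009).

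**Lemma 2.** *Let $U\subseteq\mathbb R^n$ be a subspace of dimension at most $p+1$. Let the pairs $(\alpha_i,Z_i)$ be independent, with $0\le\alpha_i\le1$. Put $\bar\alpha=E\alpha$, $\xi=\alpha-\bar\alpha$, $w_i=E|\xi_i|$ and $m=\sum_iw_i$. Suppose that $m^{-1/6}\le\eta\le1$ and*

$$E(\|Z_i\|^j|\xi_i|)\le C_jm^{j/10}w_i\quad\text{for all }i,j\ge1.\tag{10}$$

*Then, w.o.p. in $m$, for every $g$ with $\|g-(1-\eta)E(Z'\alpha)\|\le c\eta m$ there is a vector $e\perp U$ such that $Z'e=g$ and $\bar\alpha+e\in[0,1]^n$.*

*Proof.* We may assume that $m$ is large. Set $e_i=0$ where $w_i=0$, and discard these coordinates. Let $\|v\|_w=\sum_iw_i|v_i|$.

*Step 1:* Choose an Auerbach basis $v^1,\dots,v^r$ of $U$. This means that $\|v^j\|_w=1$ and $\max_j|\lambda_j|\le\|\sum_j\lambda_jv^j\|_w$ for all $\lambda$. The set $H=\{i:\max_j|v_i^j|>m^{-1/2}\}$ satisfies $\sum_{i\in H}w_i\le r\sqrt m$.

Put $\tilde\xi_i=\xi_i1\{i\notin H\}$. Each $\tilde\xi'v^j$ is a sum of independent centered terms bounded by $m^{-1/2}$, with total variance at most $m^{-1/2}$. By (10), $\|E(Z'\tilde\xi)-E(Z'\alpha)\|\le Cm^{3/5}$. By (10) and Rosenthal's inequality, the centered vector $Z'\tilde\xi$ has $j$th absolute moment $O(m^{3j/5})$ for each $j\ge2$. Bernstein's and Markov's inequalities now give, w.o.p. in $m$,

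$$|\tilde\xi'v|\le rm^{-1/5}\|v\|_w\ \ (v\in U),\qquad\|Z'\tilde\xi-E(Z'\alpha)\|\le m^{4/5}.\tag{11}$$

*Step 2:* We show that, w.o.p. in $m$,

$$\|v+Zb\|_w\ge c(\|v\|_w+m\|b\|)\quad\text{for all }v\in U,\ b\in\mathbb R^q.\tag{12}$$

The Paley–Zygmund inequality gives $\Pr(|s+b'Z_i|\ge1/2)\ge c_0>0$ for all real $s$ and unit vectors $b$. The sets $\{(i,z):|v_i+b'z|\ge1/2\}$ form a VC class with index bounded in terms of $p$ and $q$. Apply symmetrization and the entropy bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4), using the empirical measure with masses proportional to $w_i^2$. The expected maximal deviation of $\sum_iw_i1\{|v_i+b'Z_i|\ge1/2\}$ from its mean is then at most $C(\sum_iw_i^2)^{1/2}\le C\sqrt m$.

By the bounded differences inequality, this deviation is at most $c_0m/2$ w.o.p. in $m$. Homogeneity gives $\|v+Zb\|_w\ge c_0m\|b\|/4$. Bernstein's inequality also gives $\sum_iw_i\|Z_i\|\le Cm$, so $\|v\|_w\le\|v+Zb\|_w+Cm\|b\|$. This proves (12).

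*Step 3:* By (12), the linear functional

$$\Lambda(v+Zb)=-(1-\eta)\tilde\xi'v+b'\{g-(1-\eta)Z'\tilde\xi\}$$

is well defined. If the constant $c$ in the statement is small enough, (11) and (12) show that its norm with respect to $\|\cdot\|_w$ is at most $\eta/2$. By the Hahn–Banach theorem, $\Lambda(x)=\eta f'x$ for some $f$ with $|f_i|\le w_i/2$.

Set $e=(1-\eta)\tilde\xi+\eta f$. Then $e\perp U$ and $Z'e=g$. Since $w_i/2=E(\xi_i)_+=E(\xi_i)_-\le\min(\bar\alpha_i,1-\bar\alpha_i)$, both $\bar\alpha+f$ and $\bar\alpha+\tilde\xi$ lie in $[0,1]^n$. So does their convex combination $\bar\alpha+e$. $\square$

Now define

$$D=\max_{|s|\le\ell}\|a(\tau+s)-a(\tau)\|_1,\qquad h_\tau=n^{-1}W(\tau)1\{D\le k^{3/4}\}.$$

The number $D$ is deterministic, and $D\ge n\ell$ by (6). Let $Z_0$ be a fresh copy of $Z_i$. We write $E_0$ for expectation over $Z_0$ and auxiliary randomness, with $Z$ held fixed.

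**Lemma 3.** *Let $k\ge k_0$. W.o.p. there is an auxiliary random variable $J$, whose law may depend on $Z$, such that $E_0J=0$, $|J|\le\ell$, $E_0|J-h_\tau'Z_0|\le C\eta\ell$, and*

$$L_*(\tau)\ge E_0L(\tau+J).$$

*Proof.* *Step 1:* Let $\psi(z)=(z-\bar z)1\{\|z\|\le k^\delta\}$, where $\bar z=E(Z_0\mid\|Z_0\|\le k^\delta)$. Put $\Gamma=E\{Z_0\psi(Z_0)'\}$. Then $E\psi(Z_0)=0$, and both $E\|\psi(Z_0)-Z_0\|$ and $\|\Gamma-I_q\|$ are $O(\eta)$.

Let $s^*$ attain $D$. Fix $h$ with $nh\in\mathbb Z^q$ and $\|nh\|\le2k^{1/2+\delta}$. For $i=0,\dots,n$, use independent randomization to set $J_i=h'\psi(Z_i)$ with probability $1-3\eta$, and $J_i=0,s^*,-s^*$ with probability $\eta$ each. Then $EJ_i=0$ and $|J_i|\le\ell$.

Evaluate each score at its own perturbed level, that is, put $\alpha_i=a_i(\tau+J_i)$. By (6),

$$\tau\mathbf 1-\bar\alpha=E_0d(\tau+J_0),\qquad E(Z'\alpha)=nE(Z_0J_0)=(1-3\eta)n\Gamma h.\tag{13}$$

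The outcomes $0$ and $s^*$ give $w_i\ge\eta|a_i(\tau+s^*)-a_i(\tau)|$. Hence $m\ge\eta D\ge k^{0.45}$, and so $\eta\ge m^{-1/6}$. If $\|Z_i\|>k^\delta$, then $J_i\in\{0,\pm s^*\}$, which implies $|\xi_i|\le w_i/\eta$. Thus

$$E(\|Z_i\|^j|\xi_i|)\le w_i\left[k^{j\delta}+\eta^{-1}E\|Z_i\|^j1\{\|Z_i\|>k^\delta\}\right]\le C_jk^{j\delta}w_i,$$

and (10) holds. Take $U=V+\mathbb Ry$. W.o.p., the conclusion of Lemma 2 holds simultaneously for all $O(k^q)$ choices of $h$.

*Step 2:* Put $g=Z'(\tau\mathbf 1-\bar\alpha)$, which depends on $h$. Since $\|\bar\alpha-a(\tau)\|_1\le D$, (8) gives, w.o.p. and for all these $h$,

$$\|W(\tau)\|\le k^{1/2+\delta},\qquad\|g-W(\tau)\|\le D^{1/2+\delta}.$$

If $D>k^{3/4}$, choose $h=0$. Otherwise, choose $nh$ to be a lattice point nearest to $\{(1-\eta)(1-3\eta)\Gamma\}^{-1}W(\tau)$. In both cases $\|h-h_\tau\|\le C\eta\ell$ and

$$\|g-(1-\eta)E(Z'\alpha)\|\le c\eta^2D\le c\eta m.$$

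Let $e$ be given by Lemma 2. The vector $d^*=\tau\mathbf 1-\bar\alpha-e$ lies in $[\tau-1,\tau]^n$ and is orthogonal to $V+Z$. Since $e\perp y$, duality and (13) give $L_*(\tau)\ge y'd^*=E_0L(\tau+J_0)$. The variable $J=J_0$ has the other stated properties by construction. $\square$

**Lemma 4.** *Let $L_1\ge L_2\ge0$ be random concave functions on $(0,1)$, and put $T=\log(L_1/L_2)$, with $\log(0/0)=0$. Let $\Psi\ge0$ be a measurable random function. Suppose that, whenever $k\ge k_0$, the inequality $T(\tau)\le\min\{1,\Psi(\tau)\}$ fails with probability at most $Ck^{-2}$. Then, for Borel $\Delta\subseteq(0,1)$ and $0<x\le n$,*

$$\Pr\left\{n\int_\Delta T\,d\tau>n\int_{\Delta\cap\{k\ge k_0\}}\Psi\,d\tau+x\right\}\le C/x.$$

*Proof.* We may assume $M:=x/20\ge k_0$. With probability at least $1-C/M$, we have $T\le1$ at all levels for which $t$ is an integer power of 2 and $k\ge M$. On this event, (7) gives

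$$T(\tau)\le3+2\log_+(M/k)\quad\text{for all }\tau.\tag{14}$$

The levels with $k<M$ therefore contribute at most $10M=x/2$. The remaining levels at which $T>\Psi$ contribute at most $3n$ times their Lebesgue measure. This quantity has mean at most $C\int_1^\infty k^{-2}dk$, and Markov's inequality completes the proof. $\square$

### Proof of Theorem 1

*Step 1: a pointwise bound.* Define $\kappa(x,s)=(s-x)_+$ for $x\ge0$ and $\kappa(x,s)=(x-s)_+$ for $x<0$. This triangular kernel is the remainder in the identity of Knight (1998), and its area formula is also used by Beare and Kaji (2026). It is 1-Lipschitz in $s$, and

$$\int\kappa(x,s)\,dx=\frac{s^2}2,\qquad L(\tau+s)=L(\tau)+sL'(\tau-)-\int\kappa(u-\tau,s)\,\nu(du).$$

Lemma 3 therefore gives, w.o.p.,

$$L(\tau)-L_*(\tau)\le\int E_0\kappa(u-\tau,J)\,\nu(du)\le\int\Phi(\tau,u)\,\nu(du).\tag{15}$$

Here $\Phi(\tau,u)=0$ unless $k\ge k_0$ and $|u-\tau|\le\ell$, in which case

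$$\Phi(\tau,u)=E_0\kappa\big(u-\tau,W(u)'Z_0/n\big)+C\eta\ell+n^{-1}\|W(u)-W(\tau)\|1\{D\le k^{3/4}\}.$$

In this range, $E\|W(u)-W(\tau)\|^2\le q\|a(u)-a(\tau)\|^2\le qD$. So the last term has mean at most $Ck^{3/8}/n\le C\eta\ell$.

*Step 2: integration.* For fixed $u$, the relevant levels $\tau$ satisfy $t\asymp t(u)$ and occupy a set of length $O(k(u)^{1/2+3\delta}/n)$. Since $n\eta\ell^2=tk^{-1/50}$, we obtain

$$n\int\Phi(\tau,u)\,d\tau\le\frac{\|W(u)\|^2}{2n}+r(u),\qquad r(u)\ge0,\quad Er(u)\le Ct(u)k(u)^{-1/50}.\tag{16}$$

Lemma 3 and (7) also give $L_*(\tau)\ge(1-C\ell/t)L(u)$ for $|u-\tau|\le\ell$. Since $\log(L/L_*)\le(L-L_*)/L_*$, Lemma 4 applies to $L$ and $L_*$ with

$$\Psi(\tau)=(1+C\ell/t)\int\Phi(\tau,u)\,\mu(du).$$

By (16), $n\int\Psi\,d\tau\le R+R'$, where $R'\ge0$ and

$$ER'\le C\int t(u)k(u)^{-1/50}\mu(du)\le C.$$

The last inequality follows by summing (9) over dyadic intervals. The theorem now follows from Lemma 4, Markov's inequality for $R'$, and Chebyshev's inequality for $R$ with Lemma 1. $\square$

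### Proof of Theorem 2

**Part (i).** The conditional law of $Y$ depends only on the relevant covariates. The independent vector in C2 is therefore independent of the relevant covariates and $Y$ jointly. Condition on the latter and apply Theorem 1.

**Part (ii).** It suffices to take $S=F$. Represent $Y_i=X_i'\beta_0(U_i)$ with i.i.d. uniform variables $U_i$ independent of the covariates. Condition on the $U_i$ and relabel them in increasing order. The $X_i$ remain i.i.d.

*Step 1: comparison with an artificial response.* If $X'b\ge0$ almost surely, then $(EX)'b=E|X'b|\ge c\|b\|$. By C3, $0\le X'b\le C(EX)'b$. This applies to every increment $b=\beta_0(v)-\beta_0(u)$ with $u<v$.

Set $y_i=(EX)'\beta_0(U_i)$ and $j=\lceil n\tau\rceil$. Then $y$ is nondecreasing, and it is nonconstant with probability tending to one. Moreover,

$$r_i:=Y_i-X_i'\beta_0(U_j)=\zeta_i(y_i-y_j),$$

where the $\zeta_i$ are independent, have mean 1, and lie in $[0,C]$.

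Define $L,L_*,\nu,\Phi$ for this $y$, with $V=\mathbb R\mathbf 1$ and $Z$ the standardized matrix of all nonconstant covariates. Put $L_1=n\hat\sigma(S_T,\cdot)$, $L_2=n\hat\sigma(F,\cdot)$, and $K=\sum_i\rho_\tau(r_i)\ge L_1(\tau)$. Let $d^*$ be dual optimal for $L_*(\tau)$. It is also dual feasible for $L_2(\tau)$, so

$$K-L_2(\tau)\le\sum_i\zeta_i\{\rho_\tau(y_i-y_j)-d_i^*(y_i-y_j)\}\le C\{L(\tau)-L_*(\tau)\}.\tag{17}$$

The last inequality holds because each term in braces is nonnegative.

*Step 2: the denominator.* Let $j_\pm=\lceil n(\tau\pm t/2)\rceil$ and $N_\tau=[\tau-t/2,\tau+t/2)$. The measure $\nu$ has mass $n(y_{i+1}-y_i)$ at $i/n$, so $\nu(N_\tau)=n(y_{j_+}-y_{j_-})$.

There are at least $n\tau/2$ indices $i\le j_-$ and at least $n(1-\tau)/2$ indices $i\ge j_+$. By Hoeffding's inequality, the average of the $\zeta_i$ in each group exceeds $1/2$ w.o.p. Hence $K\ge t\nu(N_\tau)/8$. By (17) and the first inequality in (15), w.o.p.,

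$$K-L_2(\tau)\le C\ell\nu(N_\tau)\le K/2 .$$

*Step 3: integration.* Put $N'_u=[u-t(u)/4,u+t(u)/4]$ and $\tilde\mu(du)=\nu(du)/\{t(u)\nu(N'_u)\}$. If $|u-\tau|\le\ell$, then $N'_u\subset N_\tau$. By (15), (17) and Step 2, Lemma 4 applies to $L_1,L_2$ with $\Psi(\tau)=C\int\Phi(\tau,u)\tilde\mu(du)$. By (16),

$$E\Big(n\int\Psi\,d\tau\Big)\le C\int t(u)\tilde\mu(du).$$

Cover $[1/n,1-1/n]$ by $O(\log n)$ intervals $I$ such that $I\subset N'_u$ for all $u\in I$. Each contributes at most 1 to the last integral. This proves (ii).

**Part (iii).** By regression equivariance we may replace $Y$ by $\epsilon$. Relabel the observations so that $\epsilon_i=Q(U_i)$ is increasing. We first study

$$G=n\int_0^1\log(L/L_*)\,d\tau$$

for $y=\epsilon$, $V=\mathbb R\mathbf 1$, and $Z$ any standardized set of covariates. Let

$$\sigma(\tau)=E\rho_\tau(\epsilon-Q(\tau))=\int_0^\tau\{E\epsilon-Q(u)\}\,du.$$

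On the corresponding halves of $(0,1)$, C4 gives

$$\sigma(\tau)\asymp t^{1-\gamma_\pm},\qquad Q'(\tau)/\sigma(\tau)=\chi_\pm t^{-2}\{1+O(t^c)\}.\tag{18}$$

Put $I_n=\{\tau:k\ge(\log n)^{400}\}$. By Lemma 4, (16) and (9), the levels outside $I_n$ contribute $O_p(\log\log n)$ to $G$. We may discard the event $\max_i\|Z_i\|>\log^2n$, whose probability tends to zero. Outside it, $\|Z_i\|\le k^\delta$ for all $\tau\in I_n$.

*Step 1: the errors.* Write $j=\lceil n\tau\rceil$. We claim that, with probability tending to one, uniformly over $\tau\in I_n$ and $|i|\le k^{0.55}$,

$$\epsilon_{j+i}-\epsilon_j=\frac{Q'(\tau)}n\{i+O(k^{0.3})\},\qquad L(\tau)=n\sigma(\tau)\{1+O(k^{-c})\}.\tag{19}$$

Binomial tail bounds and a union bound over $(i,j)$ show that $nU_j-n\tau$ and $\#\{l:U_l\le\tau\}-n\tau$ are $O(k^{0.55})$. They also show that $n(U_{j+i}-U_j)=i+O(k^{0.3})$. By C4, $Q'$ varies by a factor $1+O(k^{-0.45})$ on this window. This proves the first assertion.

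Let $K(\tau)=\sum_i\rho_\tau(\epsilon_i-Q(\tau))$. Convexity and (18) give

$$0\le K(\tau)-L(\tau)\le\big|\#\{l:U_l\le\tau\}-n\tau\big|\,|\epsilon_j-Q(\tau)|\le Ck^{-0.9}n\sigma(\tau).$$

Choose $1<r\le2$ with $r\gamma_\pm<1$, and put $3c_1=1-1/r$. By C4, $E\rho_\tau(\epsilon-Q(\tau))^r\le Ct^{1-r}\sigma(\tau)^r$. For independent centered variables, $E|\sum_i\xi_i|^r\le2\sum_iE|\xi_i|^r$ (von Bahr and Esseen, 1965). Hence

$$\Pr\{|K(\tau)/(n\sigma(\tau))-1|>k^{-c_1}\}\le Ck^{-2c_1}.$$

Take a grid in $I_n$ with spacing of order $tk^{-c_1}$. It has $O(k^{c_1})$ points in each dyadic interval, so the union bound tends to zero. Interpolation by (7) proves the second assertion.

*Step 2: a pointwise expansion.* Condition on errors satisfying (19). We show that, for each $\tau\in I_n$, w.o.p. outside the discarded event,

$$L(\tau)-L_*(\tau)=\frac{Q'(\tau)}{2n}\{\|W(\tau)\|^2+O(k^{0.98})\}.\tag{20}$$

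We have $L'(u-)=\sum_i\epsilon_i-n\epsilon_{\lceil nu\rceil}$. So for $|s|\le\ell$, (19) gives

$$L(\tau)+sL'(\tau-)-L(\tau+s)=Q'(\tau)\{ns^2/2+O(k^{0.3}\ell)\}.$$

The variable $J$ in Lemma 3 satisfies

$$E_0J^2\le\|h_\tau\|^2+2\ell E_0|J-h_\tau'Z_0|\le\|W(\tau)\|^2/n^2+C\eta\ell^2.$$

This proves the upper bound in (20).

For the lower bound, write $W=W(\tau)$ and use the fitted values $\epsilon_j+n^{-1}Q'(\tau)W'Z_i$. By (8), we may assume $\|W\|\le k^{1/2+\delta}$, so that $|W'Z_i|\le k^{1/2+2\delta}$. Knight's identity reads

$$\rho_\tau(r-s)-\rho_\tau(r)=-s(\tau-1\{r<0\})+\kappa(r,s).$$

The scores $\tau-1\{\epsilon_i<\epsilon_j\}$ agree with $d_i(\tau)$ except at $i=j$. By (19) and monotonicity, the remainder vanishes for indices more than $n\ell$ away from $j$. Therefore

$$\frac{n\{L(\tau)-L_*(\tau)\}}{Q'(\tau)}\ge\|W\|^2-\sum_{|i|\le n\ell}\kappa(i,W'Z_{j+i})-O(n\ell k^{0.3}).$$

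For fixed $g\in\mathbb Z^q$ with $\|g\|\le2k^{1/2+\delta}$, consider

$$\sum_{|i|\le n\ell}\kappa(i,g'Z_{j+i})1\{\|Z_{j+i}\|\le k^\delta\}.$$

Its mean is at most $\|g\|^2/2+\|g\|$, and it has $O(n\ell)$ independent terms in $[0,n\ell]$. By Hoeffding's inequality, w.o.p. it is at most $\|g\|^2/2+k^{0.9}$ for all such $g$. Rounding $W$ to a lattice point costs $O(n\ell k^\delta)$. This proves (20).

*Step 3: the limit.* By (14), $\log(L/L_*)\le3$ throughout $I_n$ with probability tending to one. By Fubini's theorem, the levels where Step 2 fails therefore contribute $O_p(1)$ to $G$. By the Cauchy–Schwarz inequality and $E\|W\|^4\le Ck^2$, they also contribute $O_p(1)$ to the last integral below. Since $E\|W\|^2\le qk$, equations (18)–(20) yield

$$G=n\int_{I_n}\frac{L-L_*}{L}\,d\tau+O_p(\log\log n)=\frac1{2n}\int_{I_n}\frac{Q'}{\sigma}\|W\|^2d\tau+O_p(\log\log n).\tag{21}$$

Let $\Sigma_-$ and $\Sigma_+$ be the linearly interpolated partial sums of $Z_1,Z_2,\dots$ and of $Z_n,Z_{n-1},\dots$. For $\tau\le1/2$, we have $W(\tau)=\tau\sum_iZ_i-\Sigma_-(k)$. Hence $E\big|\|W(\tau)\|^2-\|\Sigma_-(k)\|^2\big|\le Ck\sqrt t$. The upper half is symmetric, and so

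$$G=\sum_\pm\frac{\chi_\pm}2\int_1^{n/3}\frac{\|\Sigma_\pm(k)\|^2}{k^2}\,dk+O_p(\log\log n).\tag{22}$$

Standardize the covariates in $S$ by Gram–Schmidt, taking those in $S_T$ first. Subtract (22) for $S_T$ from (22) for $S$. This shows that (22) holds for $G_S$, with the partial sums formed from the last $q$ coordinates.

The two integrals are independent for large $n$. A standardized i.i.d. vector sequence with finite fourth moments can be coupled with a standard Brownian motion $\mathbb B$ so that $\Sigma(k)-\mathbb B(k)=o(k^{1/4})$ almost surely (Einmahl, 1989). Each integral in (22) is thus

$$\int_0^{\log(n/3)}\|\mathbb U(s)\|^2ds+O_p(1),\qquad\mathbb U(s)=e^{-s/2}\mathbb B(e^s).$$

This is the usual Ornstein–Uhlenbeck reduction for weighted tail integrals (Csörgő and Horváth, 1993). Itô's formula gives $d\|\mathbb U\|^2=(q-\|\mathbb U\|^2)ds+2\mathbb U'd\tilde{\mathbb B}$ for a Brownian motion $\tilde{\mathbb B}$. By ergodicity and the martingale central limit theorem, the integral is asymptotically normal with mean $q\log n$ and variance $4q\log n$. This proves (iii).

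**Part (iv).** Here $\beta_0=(\pi Q,(1-\pi)Q,0)'$, so the stated conditions hold. The fits separate over the groups $B=0$ and $B=1$:

$$n\hat\sigma(\{2\},\cdot)=L^0+L^1,\qquad n\hat\sigma(\{2,3\},\cdot)=L^0+L^1_*.$$

Here $L^0,L^1$ are intercept-only losses, and $L^1_*$ also uses $\xi$. Condition on the group labels, and let $n_1\sim\pi n$ be the size of group 1. By (19), $L^0+L^1=\{2-\pi+o_p(1)\}L^1$ uniformly on $I_{n_1}$. Applying (21) and part (iii) within group 1 gives

$$G_{\{2,3\}}\ge n\int_{I_{n_1}}\frac{L^1-L^1_*}{L^0+L^1}\,d\tau=\frac{1+o_p(1)}{4\pi(2-\pi)}\log n.$$

Since $4\pi(2-\pi)<8\pi$, the claim follows. $\square$

### Proof of Theorem 3

**Part I (overfitting).** If $S\supsetneq S_T$, then $n(BIC_S-BIC_{S_T})=q\phi_n-G_S$. Under the stated condition on $\phi_n$, this tends to infinity in probability by Theorem 2(i) or (ii).

**Part II (underfitting).** Let $j\in S_T\setminus S$. By (1) and C1, $x'\beta_0(\cdot)$ is a quantile function for $p$ linearly independent vectors $x$. Hence $\beta_0$ is left continuous and has countably many discontinuities. We can therefore choose a continuity point $\tau_0$ with $\beta_0^{(j)}(\tau_0)\ne0$.

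At $\tau_0$ the conditional quantile is almost surely unique, so $\beta_0(\tau_0)$ uniquely minimizes $E\rho_{\tau_0}(Y-X'\beta)$. This function is convex and coercive. By the law of large numbers and convexity, $\hat\sigma(S,\tau_0)/\hat\sigma(F,\tau_0)$ converges to a limit greater than 1. By (7), the ratio stays bounded away from 1 on a fixed neighborhood of $\tau_0$. It is at least 1 everywhere. Thus, for some $c>0$,

$$\Pr\left\{\int_0^1\log\frac{\hat\sigma(S,\tau)}{\hat\sigma(F,\tau)}\,d\tau\ge c\right\}\to1.\tag{23}$$

On this event, $BIC_S-BIC_{S_T}\ge c-G_F/n-p\phi_n/n=c-o_p(1)$. This proves sufficiency.

**Part III (necessity).** If the condition in (a) fails, then $\phi_n\le\frac14\log n+C\sqrt{\log n}$ along a subsequence. Take $Y\sim t_2$ and one independent standard normal covariate. By Theorem 2(iii), the probability of selecting this covariate has lower limit at least $\Pr\{N(0,1/8)>C\}>0$ along the subsequence.

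If the condition in (b) fails, then $\phi_n\le C\log n$ along a subsequence, for some $C\ge1$. Apply Theorem 2(iv) with $\pi=1/(8C)$. $\square$

### Proof of Corollary 1

Take $\lambda_n=n^{-1/4}$. If $\hat\beta_{\lambda_n}^{(j)}(\tau)\ne0$, the optimality conditions provide $d\in[\tau-1,\tau]^n$ with $\mathbf 1'd=0$ and $|\sum_iX_i^{(j)}d_i|=\lambda_n\tau(1-\tau)\omega_j$. The last bound in (6) applies to $d$, so

$$\lambda_n\omega_j\le2n\max_i\|X_i\|=O_p(n\log n).$$

This inequality does not involve $\tau$, and for $j\notin S_T$ its probability tends to zero. Hence $\Pr(S_{\lambda_n}\subseteq S_T)\to1$.

Let $\tilde\beta(\tau)$ be an unpenalized minimizer for $S_T$. With probability tending to one, simultaneously for all $\tau$,

$$c\|\tilde\beta(\tau)\|\le\frac1n\sum_i|X_i'\tilde\beta(\tau)|\le C+\frac{\hat\sigma(S_T,\tau)}t,\qquad\hat\sigma(S_T,\tau)\ge2t\,\hat\sigma(S_T,\tfrac12)\ge ct.$$

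Thus $t\|\tilde\beta(\tau)\|\le C\hat\sigma(S_T,\tau)$. Comparing the penalized objective at $\hat\beta_{\lambda_n}$ and $\tilde\beta$ gives, uniformly in $\tau$,

$$\hat\sigma_{\lambda_n}(\tau)\le\hat\sigma(S_T,\tau)\{1+O_p(\lambda_n/n)\}.$$

Consequently,

$$BIC_{S_{\hat\lambda}}\le BIC(\hat\lambda)\le BIC(\lambda_n)+1/n\le BIC_{S_T}+O_p(1/n).$$

The proof of Theorem 3 shows that $n(BIC_S-BIC_{S_T})\to\infty$ in probability for each $S\ne S_T$. Hence $\Pr(S_{\hat\lambda}=S_T)\to1$.

Finally, consider the displayed weights. For $j\in S_T$, they are $O_p(1)$ by (23). For $j\notin S_T$, they satisfy $1/\omega_j\le(G_F/n)^2=O_p(n^{-2}\log^2n)$. $\square$
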